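# Storage capacity and learning with heavy-tailed weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A few synapses of a neuron can be far stronger than all the others, and power laws of infinite variance are a common model of this. For a perceptron with a prescribed weight distribution, Zhong, Sorscher, Lee and Sompolinsky predicted the capacity from a Wasserstein distance. At infinite variance their formula gives zero patterns per synapse. We ask how many patterns such a neuron does store when it is handed its $N$ weights and may choose only where to put them. We determine the capacity to leading order, including the constant, for every regularly varying tail of index $0<a\le 2$ and infinite variance. There is a transition at $a=1$. For $a\ge1$ the Wasserstein formula, evaluated on the sampled weights, is asymptotically exact. For $a<1$ it is strictly too large, and the capacity is $\ln N$ divided by a Parisi-type constant with one level for each large synapse. In both regimes, polynomial-time algorithms come arbitrarily close to capacity. We also show that, for arbitrary weights, a one-pass sorting algorithm reaches a constant fraction of the capacity whenever the predicted capacity is large.

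## 1 Introduction

Measured connection strengths are heavy-tailed in several species [1], and network models with Cauchy-tailed synapses behave quite differently from Gaussian ones [2]. Zhong et al. [3] extended Gardner's theory [4] to perceptrons with a prescribed weight distribution. Their replica calculation gives the capacity in terms of a Wasserstein distance, and they test it with an algorithm, DisCo-SGD, built from optimal transport. The calculation starts by normalizing the second moment. If that moment is infinite, almost all the normalized weights tend to zero, and so does the predicted load. This leaves open even the order of growth of the number of stored patterns.

Rigorous results mostly concern loads proportional to $N$. The Ising capacity at zero margin is known [5], as are the free energies of the Ising and spherical perceptrons [6, 7]. Gordon's inequality [8] gives replica-symmetric upper bounds on capacity [9], and for nonconvex regression the analogous bound is attained under a stability condition [10]. On the algorithmic side, Kim and Roche [11] store a linear number of patterns with $\pm1$ weights, and [12] characterizes thresholds of Lipschitz algorithms. Heavy-tailed *inputs* are studied in [13], and training by permuting fixed weights has been explored empirically [14]. To our knowledge, neither the capacity at infinite variance nor a learning guarantee for general prescribed weights has been published.

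We obtain both. Section 2 gives two exact capacity theorems. Section 3 presents the sorting algorithm, which combines the transport map of [3] with the staged corrections of [11]. Section 4 applies the results to power-law and lognormal weights. The proofs are in the Appendix and make no replica assumption.

## 2 Capacity

### 2.1 Learning with a fixed set of weights

The patterns $\xi^\mu\in\mathbb R^N$ are independent standard Gaussian vectors, and the labels $\zeta^\mu$ are independent signs. The $P\times N$ matrix $G$ with rows $\zeta^\mu\xi^\mu$ is therefore standard Gaussian. The neuron is given weights $v_1\ge\dots\ge v_N$ with Euclidean norm $|v|=1$. A *solution* at margin $\kappa\in\mathbb R$ is a rearrangement $w$ of $v$ with

$$Gw\ge\kappa. \tag{1}$$

Vector inequalities are coordinatewise, and scalars stand for constant vectors. The *capacity* $P_c$ is the largest $P$ for which the first $P$ patterns admit a solution.

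We fix the weights exactly because, at infinite variance, a vanishing fraction of them determines the norm. A sign attached to an input line can be absorbed into the patterns, so positive weights also describe sign-constrained neurons.

Let $\varphi$ be the standard normal density, $H$ its upper tail, and $I(p)=\varphi(H^{-1}(p))$. For a decreasingly ordered $u\in\mathbb R^n$, define its *width*

$$\Omega(u)=\sum_{k=1}^{n-1}\Omega_k(u),\qquad \Omega_k(u)=(u_k-u_{k+1})\,nI(k/n). \tag{2}$$

Let $Q$ be the empirical distribution function of $\sqrt N v$, and let $\Phi=1-H$. Summation by parts gives

$$\Omega(v)=\sqrt N\int_0^1Q^{-1}\Phi^{-1}=\sqrt N\left(1-\tfrac12W_2(Q,\Phi)^2\right).$$

The prediction of [3], applied to $Q$, therefore reads

$$P_c\approx\alpha_0\,\Omega(v)^2,\qquad \alpha_0=\alpha_0(\kappa)=1/\mathbb E(\kappa+Z)_+^2,\quad Z\sim\mathcal N(0,1). \tag{3}$$

One half of (3) always holds, by the known argument of [8, 9].

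**Proposition 1.** *Fix $\kappa$ and $\varepsilon>0$. If $\Omega(v)\to\infty$, then $P_c\le(1+\varepsilon)\alpha_0\Omega(v)^2$ with probability tending to one.*

### 2.2 Exact capacity with heavy tails

Our first result says that (3) is attained when weights of small total norm carry the width.

**Theorem 2.** *For every $\kappa$ and $\varepsilon\in(0,1)$ there is $\delta>0$ with the following property. Suppose that a subcollection $u$ of the entries of $v$ satisfies*

$$|u|\le\delta,\qquad \Omega(u)\ge\delta^{-1}\left(1+|u|\sqrt{\ln N}\right).$$

*Then for every $P\le(1-\varepsilon)\alpha_0\Omega(u)^2$, an algorithm using $O(NP+N\log N)$ arithmetic operations finds a solution with probability at least $1-\varepsilon$.*

In the opposite situation, a few weights carry both the norm and the width. Let $\bar v\in\ell_1$ be nonnegative and nonincreasing, with $|\bar v|=1$. For a law $\nu$ of a sequence $(Y_1,Y_2,\dots)$, let $D(\nu_A)$ be the relative entropy of $(Y_i)_{i\in A}$ with respect to independent standard Gaussians. Define

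$$R(\nu)=\sup_{0<|A|<\infty}\frac{D(\nu_A)}{|A|},\qquad 
\Lambda(\bar v)=\inf\Big\{R(\nu):\ \sum_i\bar v_iY_i\ge\kappa\ \ \nu\text{-a.s.}\Big\}. \tag{4}$$

The series converges whenever $R(\nu)<\infty$.

This constant also has a Parisi-type form. Take $m_1\ge\dots\ge m_K>0$ with $\sum m_i=1$. Set $f_K(x)=0$ for $x\ge\kappa$ and $f_K(x)=-\infty$ otherwise, and iterate

$$f_{i-1}(x)=m_i\ln\mathbb E\,e^{f_i(x+\bar v_iZ)/m_i}. \tag{5}$$

**Theorem 3.** *Suppose that $v=v^{(N)}\ge0$, padded with zeros, converges to $\bar v$ in $\ell_1$. Write $\Lambda=\Lambda(\bar v)$.*

1. *$P_c/\ln N\to1/\Lambda$ in probability. For every $c<1/\Lambda$, a polynomial-time algorithm stores $\lfloor c\ln N\rfloor$ patterns with probability tending to one.*
2. *$\Lambda=\lim_{K\to\infty}\sup_m\,[-f_0(0)]$.*
3. *$\Omega(v)^2\sim2\|\bar v\|_1^2\ln N$, and $1/\Lambda<2\alpha_0\|\bar v\|_1^2$. Thus (3) overestimates the capacity for every such $\bar v$ and every $\kappa$.*

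Entropy constraints indexed by subsets, and their reduction to a chain, come from the work of Bolthausen and Kistler on generalized random energy models [15, 16]. Here the levels are individual synapses.

### 2.3 Geometrical interpretation

A group of weights affects the $P$ local fields in two ways. Its placement can move the field vector a distance about equal to its width in a chosen direction. It also adds noise to each field, of size equal to its norm.

In Theorem 2 the two effects come from different weights. The large weights create Gaussian fields, which lie at distance about $\sqrt{P/\alpha_0}$ from the set (1). The small weights then cover this distance with almost no noise. Equating the distance with $\Omega$ gives (3).

In Theorem 3 the same synapse supplies both effects. It must correct its own noise, which has a strictly positive extra cost.

## 3 Optimal transport and a sorting algorithm

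The basic step assigns a block of weights to a block of unused input lines. Given a nonnegative *deficit* $e\in\mathbb R^P$, give line $i$ the Hebbian score $\sum_\mu e_\mu G_{\mu i}$, and hand out the weights in the order of the scores. This is the one-dimensional transport map of [3], applied once to fresh data. Table 1 repeats it on shrinking blocks, so that the noise decreases from stage to stage.

**Table 1.** The sorting algorithm for weights $u$ with $|u|=1$ and a target $b\in\mathbb R^P$. The blocks and the margins $t_j$ are specified in Appendix A.2.

| Step | Operation |
|---|---|
| 1 | Split the weights into $B_0,B_1,\dots,B_J,B_*$. For $j\ge1$, block $B_j$ takes roughly every $2^j$-th weight. |
| 2 | Leave $B_0$ in place, and let $x$ be the vector of fields it produces. |
| 3 | For $j=1,\dots,J$, sort $B_j$ against the deficit $(b+t_{j-1}-x)_+$ and add its fields to $x$. |
| 4 | If $B_*$ is nonempty, give its one large weight to a line that removes the remaining deficit. |

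**Theorem 4.** *There is an absolute constant $C_0$ with the following property. Let $u\in\mathbb R^n\setminus\{0\}$ and $b\in\mathbb R^P$ satisfy*

$$|b_+|+|u|\sqrt P\le\Omega(u)/C_0,$$

*and let $G$ be a $P\times n$ standard Gaussian matrix. The algorithm returns a rearrangement $w$ of $u$ with $Gw\ge b$, using $O(nP+n\log n)$ operations. Its failure probability tends to zero uniformly as $\Omega(u)/|u|\to\infty$.*

With $u=v$ and $b=\kappa$, the algorithm stores $\Omega(v)^2/[C_0(1+\kappa_+)]^2$ patterns. By Proposition 1, this is a fraction of the capacity that is bounded below in terms of $\kappa$ alone. The weights may be discrete, sparse, multimodal or heavy-tailed.

## 4 Power-law and lognormal distributions

Draw $W_1,\dots,W_N$ independently from a fixed law, and let $v$ be the sorted, normalized sample. The unnormalized Jacobian factor of [3] is

$$\chi=\int_{\mathbb R}I(\mathbb P(W>t))\,dt.$$

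It is finite whenever $\mathbb E|W|^p<\infty$ for some $p>1$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$, and put $S_a=\sum_i\Gamma_i^{-2/a}$.

**Theorem 5.**

1. *If $\mathbb EW^2=\infty$ and $\chi<\infty$, then in probability*
$$P_c\sim\alpha_0\Omega(v)^2\sim\alpha_0\chi^2N^2\Big/\sum_iW_i^2.$$
2. *If $W>0$ and $\mathbb P(W>t)$ is regularly varying of index $-a$ with $1\le a<2$, then $P_c\sim\alpha_0\Omega(v)^2$ in probability.*
3. *If instead $0<a<1$, put $\bar v_i=\Gamma_i^{-1/a}/\sqrt{S_a}$. Then $P_c/\ln N$ converges in law to $1/\Lambda(\bar v)$. The ratio $P_c/(\alpha_0\Omega(v)^2)$ converges in law to a limit that is almost surely less than one.*

*Given the weights, the algorithms of Theorems 2 and 3 reach any fixed fraction less than one of these capacities.*

Part 1 needs no regularity of the tail, and it includes infinite-variance tails of index $a=2$. Table 2 lists the Pareto case. For $a<2$ the limit is random, so two neurons with the same weight distribution have different capacities however large $N$ is.

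**Table 2.** Capacity for $\mathbb P(W>t)=t^{-a}$, $t\ge1$.

| Tail index | Scale | Limit in law of $P_c/\text{scale}$ | Formula (3) |
|---|---|---|---|
| $a=2$ | $N/\ln N$ | $\alpha_0\chi^2$ | exact |
| $1<a<2$ | $N^{2-2/a}$ | $\alpha_0\chi^2/S_a$ | exact |
| $a=1$ | $(\ln N)^3$ | $8\alpha_0/(9S_1)$ | exact |
| $0<a<1$ | $\ln N$ | $1/\Lambda(\bar v)$ | too large |

Broad lognormals behave like the first three rows. For $W=e^{\sigma Z}$, the width comes from $Z\approx\sigma$ and the norm from $Z\approx2\sigma$. As $N\to\infty$ and then $\sigma\to\infty$, sorting attains a fraction tending to one of the predicted capacity $\alpha_0\sigma^2e^{-\sigma^2}N$ (Appendix A.4).

## 5 Summary and Discussion

The Wasserstein formula remains informative where its predicted load is zero. It gives the exact sublinear capacity down to tail index one, below which it is replaced by (4). Although the constraint is nonconvex, neither regime has a leading-order gap between what can be stored and what can be learned in polynomial time.

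The results have limits. The patterns are Gaussian. The constant $C_0$ is large and has not been optimized. The polynomial degree in Theorem 3 depends on $c$, $\kappa$ and $\bar v$. For weights covered by neither Theorem 2 nor Theorem 3, we determine the capacity only up to a constant factor.

## A Appendix

### Preliminaries

An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $\lambda L$ with probability at most $e^{-\lambda^2/2}$, and likewise for the lower tail. We write "w.h.p." for probability tending to one.

The function $I$ is concave and symmetric about $1/2$, with $I''=-1/I$ and $I(p)\sim p\sqrt{2\ln(1/p)}$ as $p\to0$. Hence, for an absolute constant $C_1$,

$$nI(k/n)\le C_1\min(k,n-k)\sqrt{\ln n}. \tag{6}$$

The function $\mathcal I(k,l)=(k+l)I(k/(k+l))$ is nonnegative, concave and homogeneous of degree one, so it is nondecreasing in each argument. Moreover,

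$$\Omega(u)=\int\mathcal I\big(\#\{i:u_i>t\},\#\{i:u_i\le t\}\big)\,dt.$$

Thus $\Omega(u_B)\le\Omega(u)$ for every index set $B$. If $B$ contains at least a fraction $\rho$ of both $[1,k]$ and $(k,n]$ for every $k$ in a set $\mathcal K$, then

$$\Omega(u_B)\ge\rho\sum_{k\in\mathcal K}\Omega_k(u). \tag{7}$$

Cauchy–Schwarz in the quantile formula gives $\Omega(u)\le\sqrt n\,|u|$.

### A.1 Width and the upper bound

**Lemma 6.** *For $h\sim\mathcal N(0,I_n)$, with the maximum taken over rearrangements $w$ of $u$,*

$$\Omega(u)-2|u|\le\mathbb E\max_w h\cdot w\le\Omega(u).$$

*Proof.* The expectation equals $\sum_{k<n}(u_k-u_{k+1})s_k$, where $s_k$ is the expected sum of the $k$ largest entries of $h$. An entry is among these when it exceeds the $k$-th largest of the others. Therefore $s_k=n\,\mathbb EI(U)$ with $U\sim\mathrm{Beta}(k,n-k)$. This variable has mean $p=k/n$ and variance $p(1-p)/(n+1)$. Jensen's inequality gives the upper bound.

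For $s<p$, concavity gives $I(r)\ge rI(p)/p$ on $[s,p]$. Hence

$$I(p)+I'(p)(s-p)-I(s)=\int_s^p\frac{r-s}{I(r)}\,dr\le\frac{(s-p)^2}{I(p)}.$$

By symmetry the same bound holds for $s>p$. Since $I(p)\ge\sqrt{2/\pi}\min(p,1-p)$, we obtain $nI(p)-s_k\le\sqrt{\pi/2}$. Finally, $u_1-u_n\le\sqrt2|u|$. ∎

*Proof of Proposition 1.* Take $P=\lceil(1+\varepsilon)\alpha_0\Omega(v)^2\rceil$. Let

$$\Delta=\min_w\max_y\ y\cdot(\kappa-Gw),$$

where $y$ ranges over nonnegative unit vectors. If a solution exists, then $\Delta\le0$. Gordon's inequality [8] states that, for independent standard Gaussian vectors $z$ and $h$,

$$\mathbb E\Delta\ge\mathbb E\max_y y\cdot(\kappa+z)-\mathbb E\max_w h\cdot w.$$

The right side is at least $(1-o(1))\sqrt{P/\alpha_0}-\Omega(v)$, which tends to infinity. Since $\Delta$ is 1-Lipschitz in $G$, it is positive w.h.p. ∎

### A.2 Analysis of the sorting algorithm

**Lemma 7.** *Fix $e\in\mathbb R^P_+$ and $u\ne0$. Let $y=e/|e|$, or any nonnegative unit vector if $e=0$. Let $w$ be the rearrangement of $u$ ordered like $h=G^\top y$. On an enlarged probability space there is $z\sim\mathcal N(0,I_P)$ such that, whenever $\lambda\ge0$ and $|e|\le\Omega(u)-(2+\lambda)|u|$,*

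$$\mathbb P\big(Gw\ge e+|u|z\big)\ge1-e^{-\lambda^2/4}.$$

*Proof.* Let $\Pi$ be the projection onto $y^\perp$. The matrix $\Pi G$ is independent of $h$, and hence of $w$. With an independent standard Gaussian $\zeta$, the vector $z=\Pi Gw/|u|+\zeta y$ is therefore standard Gaussian. We have

$$Gw=Ty+|u|z,\qquad T=h\cdot w-|u|\zeta.$$

The variable $T$ is $\sqrt2|u|$-Lipschitz in $(h,\zeta)$, and its mean is at least $\Omega(u)-2|u|$ by Lemma 6. So $T\ge|e|$ with the stated probability, and then $Ty\ge e$. ∎

#### Proof of Theorem 4

Rescale so that $|u|=1$, and let $\Omega=\Omega(u)$ be large. Note that $n\ge\Omega^2\ge P$. Replacing $(u,G)$ by $(-u,-G)$ if necessary, assume that $\sum_{k\le n/2}\Omega_k\ge\Omega/2$. The normalization gives

$$u_i\ge-3/\sqrt n\quad(i\le7n/8),\qquad u_i\le3/\sqrt n\quad(i>3n/4). \tag{8}$$

We fix absolute constants in this order: $\theta=1/(10C_1)$, then a small $\eta\le2^{-8}$, then a large $C_0$.

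**The blocks.** Put $J_*=\lfloor\frac14\log_2\Omega\rfloor$. Let $J$ be the least integer in $[0,J_*)$ with

$$u_{2^J}\sqrt{\ln n}\ge\theta4^{-J}\Omega, \tag{9}$$

and let $J=J_*$ if there is none. By (6), (8) and the minimality of $J$,

$$\sum_{k<2^J}\Omega_k\le C_1\sqrt{\ln n}\sum_{i<2^J}(u_i-u_{2^J})\le2C_1\theta\Omega+o(1)\le\Omega/4.$$

For $1\le j\le J$, set

$$B_j=\{i\le3n/4:\ i\equiv2^{j-1}\ (\mathrm{mod}\ 2^j)\}.$$

If $J<J_*$, let $B_*$ consist of $2^J$ and $\lceil n^{1/4}\rceil-1$ indices in $(3n/4,7n/8]$. Otherwise let $B_*$ be empty. The remaining indices form $B_0$. Weights are rearranged only within their own blocks, so each stage uses fresh columns of $G$.

For $2^J\le k\le n/2$, the block $B_j$ contains at least a fraction $2^{-j-3}$ of each of $[1,k]$ and $(k,n]$. So (7) gives

$$\Omega(u_{B_j})\ge2^{-j-5}\Omega. \tag{10}$$

To bound $\sigma_j=|u_{B_j}|$, compare each positive $u_i$, $i\in B_j$, with the $2^{j-1}$ entries ending at $i$. The positive entries contribute at most $2^{1-j}$ to $\sigma_j^2$. By (8), the negative entries contribute at most $n2^{1-j}\cdot9/n$. Hence $\sigma_j^2\le20\cdot2^{-j}$.

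**The stages.** Set $t_j=1+\sum_{l>j}2^{-l/4}$, so that $1\le t_j\le7$. Let $x_j$ be the field vector of $B_0\cup\dots\cup B_j$, and let $e_j=(b+t_j-x_j)_+$. With $\lambda=\Omega^{1/4}$, we show inductively that

$$|e_j|\le\eta4^{-j}\Omega\qquad(0\le j\le J), \tag{11}$$

each step failing with probability at most $2e^{-\lambda^2/4}$. Note that $4^{-j}\Omega\ge\sqrt\Omega$, which is much larger than $\lambda$.

For $j=0$, concentration gives $|e_0|\le|b_+|+8\sqrt P+\lambda\le\eta\Omega$.

For $j\ge1$, condition on the earlier blocks. By (10) and the induction hypothesis, Lemma 7 applies to $e_{j-1}$ and gives

$$x_j\ge b+t_{j-1}+\sigma_jz. \tag{12}$$

Thus $e_j\le(-\sigma_jz-2^{-j/4})_+$. Using $\mathbb E(\sigma Z-t)_+^2\le\sigma^2e^{-t^2/2\sigma^2}$ and concentration, we obtain

$$|e_j|\le\sqrt P\,e^{-2^{j/2}/80}+\lambda.$$

This implies (11) once $C_0\ge2\eta^{-1}\sup_j4^je^{-2^{j/2}/80}$. There are $O(\ln\Omega)$ stages, so all of them succeed w.h.p.

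**The last step.** If $J=J_*$, then $\sigma_J=O(\Omega^{-1/8})$. Since $P\le\Omega^2$, (12) gives $x_J\ge b$ w.h.p., and we are done.

Otherwise put $\beta=u_{2^J}$, so that $0<\beta\le2^{-J/2}$. We look in $B_*$ for a column $g$ with $\beta g\ge e_J-\frac12$. For $s\ge0$ and $L\ge\frac12$,

$$-\ln H(s-L)\le C_2s^2+e^{-L^2/8}$$

with an absolute constant $C_2$, as one sees by separating the cases $s\le L/2$ and $s>L/2$. Take $L=1/(2\beta)$. The probability $\pi$ that a given column works then satisfies

$$-\ln\pi\le\frac{C_2|e_J|^2}{\beta^2}+Pe^{-2^J/32}\le\left(\frac{C_2\eta^2}{\theta^2}+\frac{16^Je^{-2^J/32}}{\theta^2C_0^2}\right)\ln n\le\frac18\ln n.$$

Here we used (9), (11) and the choice of $\eta$ and $C_0$. Among $\lceil n^{1/4}\rceil$ columns, one therefore works w.h.p. Assign $\beta$ to it, which gives $x_J+\beta g\ge b+\frac12$.

The other weights of $B_*$ have total absolute value at most $3n^{-1/4}$. All entries of $G$ are at most $3\sqrt{\ln n}$ in absolute value w.h.p., so these weights change each field by less than $\frac12$.

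Each column is used in one stage only, which gives the operation count. ∎

#### Proof of Theorem 2

Write $\Omega=\Omega(u)$, let $n$ be the length of $u$, and put $M=\lceil16/\varepsilon\rceil$. Let $u''$ contain the entries of $u$ whose rank is divisible by $M$, and let $u'$ contain the rest.

By (6) and the hypothesis, the terms of (2) with $\min(k,n-k)<2M$ sum to at most $3MC_1\delta\Omega$. This is at most $\Omega/M$ for small $\delta$. Applying (7) to the other terms gives

$$\Omega(u')\ge(1-\varepsilon/4)\Omega,\qquad\Omega(u'')\ge\Omega/(4M).$$

Leave the weights outside $u$ in place. Their field vector $x_0$ has independent centered Gaussian entries, with standard deviation in $[1-\delta,1]$. Put $\lambda=\sqrt\Omega$. For small $\delta$, except with probability $e^{-\lambda^2/2}$,

$$|(\kappa-x_0)_+|\le\sqrt{P/\alpha_0}+\delta\sqrt P+\lambda\le(1-\varepsilon/3)\Omega.$$

Sort $u'$ against this deficit. By Lemma 7, the new field vector satisfies $x_1\ge\kappa+|u'|z$, except with probability $e^{-\lambda^2/4}$. For $b=\kappa-x_1$, concentration then gives

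$$|b_+|+|u''|\sqrt P\le\delta(2\sqrt P+\lambda)\le\Omega(u'')/C_0.$$

Apply Theorem 4 to $u''$ and $b$. Every failure probability tends to zero as $\delta\to0$. ∎

### A.3 Summable weights: proof of Theorem 3

Let $D_i$ be the expected relative entropy of $Y_i$ given $Y_1,\dots,Y_{i-1}$, with respect to $\mathcal N(0,1)$. The chain rule, convexity, and the entropy inequality applied to $Y_i^2/4$ give

$$D(\nu_{\{1,\dots,j\}})=\sum_{i\le j}D_i,\qquad D(\nu_A)\le\sum_{i\in A}D_i,\qquad\mathbb EY_i^2\le4R(\nu)+2. \tag{13}$$

Conditioning the Gaussian law on the constraint in (4) shows that $\Lambda\le\ln(1/H(\kappa))$.

**Lemma 8.** *Suppose that $v^n\to\bar v$ in $\ell_1$, and that the laws $\nu^n$ satisfy $\mathbb EY_i^2\le C$ for all $i$ and $\sum_iv_i^nY_i\ge\kappa$ a.s. Then a subsequence converges weakly to a law under which $\sum_i\bar v_iY_i\ge\kappa$ a.s.*

*Proof.* The moment bound gives tightness and passes to the limit. Under $\nu^n$,

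$$\mathbb E\Big(\kappa-\sum_{i\le K}\bar v_iY_i\Big)_+\le\sqrt C\Big(\|v^n-\bar v\|_1+\sum_{i>K}\bar v_i\Big).$$

Let $n\to\infty$ and then $K\to\infty$. ∎

Relative entropy is lower semicontinuous, so the infimum in (4) is attained.

**Lemma 9.** *If $\Lambda'>\Lambda$, there is $\delta>0$ such that, for all large $K$, some law $\nu'$ on $\mathbb R^K$ with bounded support satisfies $R(\nu')\le\Lambda'$ and $\sum_{i\le K}\bar v_iY_i\ge\kappa+\delta$ a.s.*

*Proof.* Start from a minimizer and shift $Y_1$ by $2\delta/\bar v_1$. By (13), this changes each $D(\nu_A)$ by $O(\delta)$, uniformly in $A$. Call the shifted law $\nu$.

Condition on the event that $\sum_{i\le K}\bar v_iY_i\ge\kappa+\delta$ and $\max_{i\le K}|Y_i|\le M_K$. For suitable $M_K$, its complement has probability $p_K\to0$. Revealing the indicator of an event adds at most its binary entropy $h_2(p_K)$ to the expected relative entropy. The conditioned law therefore satisfies

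$$(1-p_K)D(\nu'_A)\le D(\nu_A)+h_2(p_K).$$

Choose $\delta$ small and then $K$ large. ∎

#### Part 1: upper bound

Let $P=\lceil c\ln N\rceil$ with $c\Lambda>1$, and choose $\Lambda'\in(1/c,\Lambda)$. Let $\mathcal E_d$ be the closed set of laws on $\mathbb R^d$ with relative entropy at most $\Lambda'd$.

Fix $d$ and $\eta>0$. For $d$ given distinct columns of $G$, consider the empirical law of their $P$ rows. By Sanov's theorem, it lies at Prokhorov distance at least $\eta$ from $\mathcal E_d$ with probability at most $e^{-P(\Lambda'd-o(1))}=o(N^{-d})$. So w.h.p. no $d$-tuple of columns does this. Also, w.h.p. all columns have squared norm at most $CP$, for some $C=C(c)$.

Suppose that the probability of a solution does not tend to zero. Then we can choose $N_n\to\infty$ and realizations that have a solution and satisfy the above properties for all $d\le n$, with $\eta=1/n$. Let $j_i$ be the position of $v_i$ in the solution. Let $\nu^n$ be the empirical law, over $\mu$, of $(G_{\mu j_i})_i$ padded with zeros.

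Lemma 8 gives a limit $\nu$ that obeys the constraint in (4). Each marginal $\nu_A$ belongs to $\mathcal E_{|A|}$. Hence $\Lambda\le\Lambda'$, a contradiction.

#### Part 1: lower bound and algorithm

Let $P=\lfloor c\ln N\rfloor$, and choose $\Lambda'>\Lambda$ and $\beta$ with $c\Lambda'<\beta<1$. Choose $M>0$ with $c\ln(1/H(-M))\le\frac12$. Take $\delta$, $K$ and $\nu'$ from Lemma 9, with $K$ so large that $M\sum_{i>K}\bar v_i\le\delta/4$.

**The $K$ largest weights.** Among the columns in $(N/2,3N/4]$, choose $K$ disjoint pools of equal size $n\ge N/(5K)$. For a tuple with one column from each pool, let $L$ be the likelihood ratio of $(\nu')^{\otimes P}$ to the Gaussian law, evaluated on these columns. Let $L_A$ be the corresponding ratio for the columns indexed by $A$. Set

$$X=n^{-K}\sum_{\text{tuples}}L\cdot\mathbf 1\{L_A\le N^{\beta|A|}\text{ for all }A\ne\emptyset\}.$$

The law of large numbers under $\nu'$ gives $\mathbb EX\to1$.

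Consider two tuples that agree exactly on $A\ne\emptyset$. After integrating out their unshared columns, the expected product of their terms is at most

$$\mathbb E\big[L_A^2\,\mathbf 1\{L_A\le N^{\beta|A|}\}\big]\le N^{\beta|A|}.$$

Such pairs form a fraction at most $n^{-|A|}$ of all pairs. Disjoint tuples contribute at most 1 to $\mathbb EX^2$. Thus $\mathbb EX^2\le1+o(1)$, and $X>0$ w.h.p.

A tuple with $L>0$ has all its rows in the support of $\nu'$. This support is bounded and $v\to\bar v$, so for large $N$ the tuple satisfies

$$\sum_{i\le K}v_iG_{\mu j_i}\ge\kappa+\delta/2\quad\text{for all }\mu.$$

Exhaustive search finds a tuple with this property in $O(N^KP)$ operations.

**The other weights.** Put $K'=\lceil\ln N\rceil$. A column has all entries at least $-M$ with probability at least $N^{-1/2}$. So w.h.p. we can find distinct such columns $j_{K+1},\dots,j_{K'}$ in $(3N/4,N]$.

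Starting from $w=v$, swap positions $i$ and $j_i$ for every $i\le K'$. The resulting field is

$$\sum_{i\le K'}v_iG_{\mu j_i}+\sum_{i>K'}v_iG_{\mu i}+\sum_{i\le K'}v_{j_i}(G_{\mu i}-G_{\mu j_i}).$$

The first sum is at least $\kappa+\delta/2-\delta/3$. The second is Gaussian with variance at most $\|v\|_1^2/K'$, so it tends to zero in probability, uniformly over the $O(\ln N)$ rows. So does the third, because $v_{j_i}\le2\|v\|_1/N$. Hence $w$ is a solution w.h.p.

#### Part 2

Let $\Lambda_K$ be the infimum of $R(\nu)$ over laws on $\mathbb R^K$ with $\sum_{i\le K}\bar v_iY_i\ge\kappa$ a.s. Lemma 9 gives $\limsup\Lambda_K\le\Lambda$. Extending near-minimizers by independent Gaussians and applying Lemma 8 gives $\liminf\Lambda_K\ge\Lambda$. It remains to show that $\Lambda_K=\sup_m[-f_0(0)]$.

Iterating the Gibbs variational principle in (5) gives

$$-f_0(0)=\inf_\nu\sum_im_iD_i, \tag{14}$$

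over the same laws. With $m_{K+1}=0$, (13) gives

$$\sum_im_iD_i=\sum_j(m_j-m_{j+1})D(\nu_{\{1,\dots,j\}})\le R(\nu).$$

Thus $-f_0(0)\le\Lambda_K$.

Conversely, each $D(\nu_A)$ is convex in $\nu$. A separating hyperplane therefore provides a probability vector $(\lambda_A)$ with $\sum_A\lambda_AD(\nu_A)/|A|\ge\Lambda_K$ for every admissible $\nu$ of finite entropy. Put $m_i=\sum_{A\ni i}\lambda_A/|A|$, so that $\sum m_i=1$. We may make all $m_i$ positive at an arbitrarily small cost, by increasing them slightly and renormalizing.

Relabel the coordinates so that $m$ is nonincreasing. By (13) and (14), $\Lambda_K\le-f_0(0)$, where the recursion now uses the weights in some permuted order.

To restore the order, encode $m$ as a step function on consecutive intervals whose lengths are the squared weights. For fixed $m$, the maps

$$f\mapsto m\ln\mathbb E\,e^{f(\cdot+\sqrt tZ)/m}$$

form an order-preserving semigroup in $t$. They are nonincreasing in $m$ by Jensen's inequality. Passing to a common refinement shows that $-f_0(0)$ is a nondecreasing functional of the step function. Putting the largest weights first makes that function pointwise largest, which proves the claim.

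#### Part 3

For fixed $k$, we have $NI(k/N)\sim k\sqrt{2\ln N}$. For all $k$, we have $I(k/N)\le kI(1/N)$. Together with $\sum_kk(\bar v_k-\bar v_{k+1})=\|\bar v\|_1$, these give $\Omega(v)\sim\|\bar v\|_1\sqrt{2\ln N}$.

Take a minimizer in (4). Generate $Y_1,Y_2,\dots$ successively from independent standard Gaussians $Z_1,Z_2,\dots$ by conditional monotone transport, and put $U_i=Y_i-Z_i$. Talagrand's inequality [17] states that $W_2(\rho,\mathcal N(0,1))^2\le2D(\rho)$ on the line, with equality at finite entropy only for translates of $\mathcal N(0,1)$. Hence $\mathbb EU_i^2\le2D_i$.

The variable $Z=\sum\bar v_iZ_i$ is standard Gaussian, and $\sum\bar v_iU_i\ge\kappa-Z$. In $L^2$ norms,

$$\alpha_0^{-1/2}=\|(\kappa-Z)_+\|\le\Big\|\sum_i\bar v_iU_i\Big\|\le\sum_i\bar v_i\|U_i\|\le\sum_i\bar v_i\sqrt{2D_i}\le\sqrt{2\Lambda}\,\|\bar v\|_1.$$

The last step is summation by parts with $\sum_{i\le j}\sqrt{D_i}\le j\sqrt\Lambda$. In particular, $\Lambda>0$.

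Suppose that equality holds throughout. The last step, at any $j$ with $\bar v_j>\bar v_{j+1}$, forces $D_1=\Lambda$. Equality in Talagrand's inequality then makes $U_1$ a nonzero constant. Equality in the triangle inequality makes $\sum\bar v_iU_i$ a multiple of $U_1$, hence constant. But the first inequality forces $|\sum\bar v_iU_i|=(\kappa-Z)_+$ a.s., which is not constant. So the inequality is strict. ∎

### A.4 Random weights: proof of Theorem 5 and the examples

**Part 1.** Let $\mathbf W$ be the unnormalized sample, and let $\mathbf W_T$ consist of its entries in $[-T,T]$. By the integral formula for the width and the law of large numbers, $\Omega(\mathbf W_T)/N\to\chi_T$. By monotone convergence, $\chi_T\uparrow\chi>0$. Jensen's inequality gives $\mathbb E\Omega(\mathbf W)\le N\chi$. Since $\Omega(\mathbf W)\ge\Omega(\mathbf W_T)$, it follows that $\Omega(\mathbf W)/N\to\chi$ in probability.

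Infinite variance gives $|\mathbf W|^2/N\to\infty$. Finiteness of $\chi$ gives $\mathbb E|W|<\infty$, and hence $|\mathbf W|=o(N)$. For large fixed $T$, the vector $u=\mathbf W_T/|\mathbf W|$ therefore has $|u|\to0$, $\Omega(u)\to\infty$, and $\Omega(u)/|u|$ of order $\sqrt N$. Apply Theorem 2 and Proposition 1, and let $T\to\infty$.

**Parts 2 and 3.** We use the standard limit for regularly varying samples [18]. The decreasing order statistics, divided by the $(1-1/N)$-quantile, converge in law to $(\Gamma_i^{-1/a})_i$. By Karamata's theorem, the convergence holds in $\ell_p$ for every $p>a$. By Skorokhod's representation we may take it to be almost sure, and we condition on the weights.

If $a<1$, then $v\to\bar v$ in $\ell_1$, and Theorem 3 applies.

If $1\le a<2$, then $v\to\bar v$ in $\ell_2$, and $\|\bar v\|_1=\infty$. Keeping finitely many terms of (2) shows that $\Omega(v)/\sqrt{\ln N}\to\infty$. Let $u$ consist of all but the $K$ largest weights, with $K$ fixed so that eventually $|u|\le\delta$. For every $M$, (6) and (7) give

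$$\Omega(u)\ge(1-1/M)\big(\Omega(v)-C_1MK\sqrt{\ln N}\big).$$

Thus $\Omega(u)\sim\Omega(v)$, and Theorem 2 and Proposition 1 finish the proof. ∎

**Pareto weights.** The order statistics can be written as $(\Gamma_{N+1}/\Gamma_i)^{1/a}$. This gives $|\mathbf W|^2\sim N^{2/a}S_a$ for $a<2$. For $a=2$, we have $|\mathbf W|^2\sim N\ln N$ in probability.

For $a=1$, summation by parts gives

$$\Omega(\mathbf W)=\sum_i\frac{\Gamma_{N+1}}{\Gamma_i}\,\mu_i,\qquad\mu_i=N\int_{(i-1)/N}^{i/N}H^{-1}.$$

Here $\mu_i=\sqrt{2\ln(N/i)}+O(1)$ for $i\le N/2$, and the other terms contribute $O(N)$. Since $\Gamma_i/i\to1$, we get $\Omega(\mathbf W)\sim\frac{2\sqrt2}{3}N(\ln N)^{3/2}$. These estimates give Table 2.

**Lognormal weights.** For $W=e^{\sigma Z}$, substituting $t=e^{\sigma z}$ gives

$$\chi=\sigma e^{\sigma^2/2}\int\varphi(z-\sigma)\,dz,\qquad\mathbb EW^2=e^{2\sigma^2}\int\varphi(z-2\sigma)\,dz.$$

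Let $u$ consist of the weights with $Z\le3\sigma/2$. As $N\to\infty$, $|u|^2\to H(\sigma/2)$. Apply (7) to the thresholds $z\le3\sigma/2-1$. It shows that $u$ asymptotically retains at least the fraction

$$\left(1-\frac{H(3\sigma/2)}{H(3\sigma/2-1)}\right)\big(1-H(\sigma/2-1)\big)$$

of the width. This fraction tends to one as $\sigma\to\infty$, so Theorem 2 applies.
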